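# The Efficiency of Least Squares over Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function from a compact convex class $\mathcal F$ is observed in white Gaussian noise. We compare the worst-case risk of least squares with the minimax risk at the level of constants. If the minimax risk varies regularly, with the exponent of a class of smoothness $\alpha>1/2$, the ratio of the two risks is asymptotically at most $1+C/(2\alpha-1)$. The constant $C$ is universal, nothing else is assumed about $\mathcal F$, and the excess has the best possible order for every $\alpha$. When $\alpha=\infty$, least squares is asymptotically minimax with constant one. For centrosymmetric classes with rapidly decreasing Gel'fand widths $d^n$, both risks are asymptotic to $\inf_n\{(d^n)^2+n\sigma^2\}$. The proofs build nearly least favorable priors out of the least-squares estimate itself.

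**Key Words and Phrases.** Asymptotic efficiency. Convex constraints. Degrees of freedom. Gel'fand widths. Van Trees inequality.

## 1 Introduction

Let $\mathcal F$ be a compact convex subset of $L_2[0,1]$ with more than one point, and let the data be

$$Y(dt)=f(t)\,dt+\sigma W(dt),\qquad f\in\mathcal F, \tag{1}$$

with $W$ a Wiener process. Write $R^*_{LS}(\sigma)=\sup_{\mathcal F}E\|\hat f-f\|^2$ for the worst risk of the least-squares estimate over $\mathcal F$, and $R^*_N(\sigma)$ for the minimax risk among all estimates. For centrosymmetric $\mathcal F$, the Gel'fand widths are

$$d^n=\inf_{L_1,\dots,L_n}\ \sup\{\|f\|: f\in\mathcal F,\ L_1f=\dots=L_nf=0\},$$

where the $L_i$ are bounded linear functionals.

Donoho (1990) showed that $d^n=O(n^{-\alpha})$, with $\alpha>1/2$, implies $R^*_{LS}=O(\sigma^{4\alpha/(2\alpha+1)})$. He went on to ask when least squares is efficient, and whether the bound from widths is sharp. Both questions were posed at the level of rates. But least squares is maximum likelihood in model (1), and the classical theory of maximum likelihood promises efficiency with constant one. We determine how much of that promise survives in infinite dimensions.

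It is convenient to measure risk in units of $\sigma^2$:

$$k(\sigma)=R^*_N(\sigma)/\sigma^2,\qquad \ell(\sigma)=R^*_{LS}(\sigma)/\sigma^2 .$$

Put $\gamma=2/(2\alpha+1)$, with $\gamma=0$ when $\alpha=\infty$. We say that $\mathcal F$ has *exponent* $\alpha$ if $k(\lambda\sigma)/k(\sigma)\to\lambda^{-\gamma}$ as $\sigma\to0$, for every $\lambda>0$. Equivalently, $R^*_N$ is $\sigma^{2-\gamma}$ times a slowly varying factor. The letters $c,C$ denote positive universal constants.

**Theorem 1** *(a) If $\mathcal F$ has exponent $\alpha\in(1/2,\infty]$, then*

$$\limsup_{\sigma\to0}\frac{R^*_{LS}(\sigma)}{R^*_N(\sigma)}\le 1+\frac{C}{2\alpha-1}. \tag{2}$$

*In particular, $R^*_{LS}\sim R^*_N$ when $\alpha=\infty$.*

*(b) For each finite $\alpha>1/2$ there is a centrosymmetric class of exponent $\alpha$, with $d^n=O(n^{-\alpha})$, for which the lower limit of this ratio is at least $1+c/(2\alpha-1)$.*

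Behind part (a) is an inequality at a fixed noise level. It bounds the excess risk of least squares by the oscillation of the nonincreasing function $k$.

**Theorem 2** *If $\int_0^1k(t)\,dt<\infty$, the least-squares estimate exists, and for every $\sigma>0$*

$$\ell(\sigma)\le k(\sigma)+12\sum_{j\ge1}2^{-j/2}\big[k(2^{-j-1}\sigma)-k(4^j\sigma)\big]. \tag{3}$$

Can regular variation be dispensed with? It can, if we average over noise levels.

**Corollary 1** *For $0<\gamma<1$ and $\sigma_0>0$, whenever the right side is finite,*

$$\int_0^{\sigma_0}\ell(\sigma)\sigma^{\gamma-1}d\sigma\le\Big(1+\frac{C\gamma}{1-\gamma}\Big)\int_0^{\sigma_0}k(\sigma)\sigma^{\gamma-1}d\sigma. \tag{4}$$

*Consequently, Donoho's hypothesis $d^n=O(n^{-\alpha})$, $\alpha>1/2$, alone implies (2) with $\liminf$ in place of $\limsup$. Also, every compact convex set of dimension $n$ satisfies $\int_0^\infty(\ell-k)\,d\sigma/\sigma\le Cn$.*

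Do the widths determine the constant as well as the rate? For very smooth classes they do. Define

$$n(\sigma)=\min\{n\ge1: d^n\le\sigma\sqrt n\},\qquad R_G(\sigma)=\inf_n\{(d^n)^2+n\sigma^2\}.$$

**Theorem 3** *Let $\mathcal F$ be centrosymmetric and $20\le\alpha\le\infty$. Suppose that, as $\sigma\to0$, $n(\sigma)\to\infty$ and $n(\lambda\sigma)/n(\sigma)\to\lambda^{-\gamma}$ for every $\lambda>0$. Divide any of $R^*_{LS}$, $R^*_N$, $R_G$ by $\sigma^2n(\sigma)$. All limit points of the quotient lie within $C(\log\alpha)/\alpha$ of $1$. For $\alpha=\infty$,*

$$R^*_{LS}(\sigma)\sim R^*_N(\sigma)\sim\inf_n\{(d^n)^2+n\sigma^2\}. \tag{5}$$

The hypothesis holds if $d^n$ varies regularly with index $-\alpha$. It holds with $\alpha=\infty$ if the widths are positive and *rapidly decreasing*, meaning that $d^{\lceil\lambda n\rceil}/d^n\to0$ for every $\lambda>1$.

The minimax risk of orthogonal series estimates is $R^*_{OS}=\inf_n\{d_n^2+n\sigma^2\}$, where $d_n$ is the Kolmogorov width (Donoho, 1990, Section 5). By (5), substituting Gel'fand widths in this formula gives the exact asymptotic risk among all estimates. Section 6 shows that the two formulas can differ by an unbounded factor even when $\alpha=\infty$.

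Earlier comparisons for general classes hold up to constant factors. Birgé and Massart (1993) obtained rates from entropy. Chatterjee (2014) described the error of least squares at a point and showed that it can miss the minimax rate. Neykov (2022) found the order of $R^*_N$ for every bounded convex set, and Prasadan and Neykov (2024) characterized rate optimality of least squares. Exact minimax constants have come from special geometry: ellipsoids (Pinsker, 1980), hyperrectangles (Donoho, Liu and MacGibbon, 1990), analytic classes (Golubev, Levit and Tsybakov, 1996), and Besov bodies (Donoho and Johnstone, 1998). We know of no earlier result of this precision for a general convex class.

The obstacle is the lower bound, since a general class offers no coordinates in which to write down a prior. Our prior is a weighted average of smoothed least-squares estimates, computed from artificial data at several noise levels. The closest precedent we know is Kur, Putterman and Rakhlin (2023), who use the distribution of the estimate to bound its variance by a constant multiple of the minimax risk.

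## 2 Least Squares and Minimax Risk in White Noise

Note first that $k(\sigma)$ is the minimax risk of $\mathcal F/\sigma$ at unit noise. After a translation, these convex sets increase as $\sigma$ decreases. So $k$ is nonincreasing.

Let $Z(g)=\int g\,dW$. When $Z$ has a version continuous on $\mathcal F$, that version is almost surely affine there. The least-squares estimate is then the unique maximizer over $\mathcal F$ of

$$\Psi(g)=\sigma Z(g-f)-\tfrac12\|g-f\|^2,$$

which differs from $\int g\,dY-\frac12\|g\|^2$ by a term free of $g$.

We begin with a bound that loses a constant factor. It combines the inequalities of Dudley and Fano; compare Pathak and Zhivotovskiy (2026), who bound Gaussian widths by integrated minimax risks.

**Proposition 1** *If $\int_0^1k<\infty$, then $Z$ has a continuous version on $\mathcal F$, and*

$$\ell(\sigma)\le C\int_0^1k(t\sigma)\,dt. \tag{6}$$

**Proof.** We first show that the covering numbers $N(\varepsilon)$ of any compact set $\mathcal T$ satisfy

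$$\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon\le C\int_0^\infty R^*_N(1/u;\mathcal T)\,du. \tag{7}$$

Let $\varepsilon_j=2^{-j}\operatorname{diam}\mathcal T$. Let $P_j$ be the largest size of an $\varepsilon_{j+1}$-separated subset of $\mathcal T$ lying in a ball of radius $\varepsilon_j$. Then $N(\varepsilon_{j+1})\le P_0\cdots P_j$, so the left side of (7) is at most $C\sum_j\varepsilon_j\sqrt{\log P_j}$.

Fano's inequality, or the two-point bound when $P_j$ is small, gives $R^*_N(1/u;\mathcal T)\ge c\varepsilon_j^2$ for $0<u\le c\sqrt{\log P_j}/\varepsilon_j$ (Tsybakov, 2009, Chapter 2). Integrating over level sets, the integral on the right of (7) is at least $c\sum_j(\varepsilon_j^2-\varepsilon_{j+1}^2)\sqrt{\log P_j}/\varepsilon_j$. This proves (7).

Since $\int_1^\infty R^*_N(1/u)\,du=\int_0^1k$, the continuous version exists by Dudley (1973).

For (6), rescale so that $\sigma=1$. Put $r^2=\int_0^1k\ge k(1)$ and $\mathcal T=\{g-f:g\in\mathcal F,\ \|g-f\|\le r\}$. For $u\le1$ we have $R^*_N(1/u;\mathcal T)\le\min(r^2,k(1)/u^2)$. The integral on the right of (7) is therefore at most $3r^2$, and Dudley's bound gives $ES^2\le Cr^4$ for $S=\sup_{\mathcal T}Z$.

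The error $v=\hat f-f$ satisfies $\|v\|^2\le Z(v)$, by optimality along the segment from $f$ to $\hat f$. If $\|v\|>r$, convexity gives $Z(v)\le\|v\|S/r$. Hence $\|v\|^2\le r^2+S^2/r^2$, and (6) follows. $\square$

The next lemma lets us work in finite dimensions.

**Lemma 1** *Let $K_1\subset K_2\subset\cdots\subset\mathcal F$ be polytopes with dense union, and let $f\in K_1$. Then $k(\sigma;K_i)\uparrow k(\sigma)$. If $Z$ is continuous on $\mathcal F$, the risk at $f$ of least squares over $K_i$ tends to that of least squares over $\mathcal F$.*

**Proof.** Let $\Delta=\operatorname{diam}\mathcal F$. The laws of the data under $g$ and $h$ are within $\|g-h\|/\sigma$ in total variation. So the risk function of any estimate with values in $\mathcal F$ has Lipschitz constant at most $2\Delta+\Delta^2/\sigma$. This gives the first assertion.

If $\hat f_i$ is the estimate over $K_i$, then $\frac12\|\hat f_i-\hat f\|^2\le\Psi(\hat f)-\Psi(\hat f_i)\to0$ almost surely. Bounded convergence gives the second. $\square$

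If $\mathcal F$ is centrosymmetric, the $K_i$ may be chosen centrosymmetric too.

## 3 Degrees of Freedom and Least Favorable Priors

In this section $K\subset\mathbb R^q$ is compact and convex, the data are $y=\theta+\sigma z$ with $z\sim N(0,I)$, and $k,\ell$ refer to $K$. Let $\Pi$ be the Euclidean projection onto $K$. It is the gradient of a convex function and is 1-Lipschitz. Its Jacobian is therefore symmetric almost everywhere, with $0\preceq D\Pi\preceq I$. Define

$$M(\theta,\sigma)=E\,D\Pi(\theta+\sigma z)=\sigma^{-1}E\,[\Pi(\theta+\sigma z)-\theta]z^{T}.$$

The trace of $M$ is the *degrees of freedom* of least squares. For $\theta\in K$, taking expectations in $\|\Pi y-\theta\|^2\le\langle\sigma z,\Pi y-\theta\rangle$ gives the familiar bound (compare Meyer and Woodroofe, 2000)

$$E\|\Pi y-\theta\|^2\le\sigma^2\operatorname{tr}M(\theta,\sigma). \tag{8}$$

We shall use the Ornstein–Uhlenbeck operator

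$$(P_\rho h)(\xi)=E\,h\big(\rho\xi+\sqrt{1-\rho^2}\,z\big),\qquad0\le\rho\le1.$$

It multiplies the Hermite component of degree $d$ by $\rho^d$, and it takes $K$-valued functions to $K$-valued functions. So it suppresses the nonlinear part of a map relative to the linear part without leaving $K$. This device is familiar from the theory of $K$-convexity (Pisier, 1989).

Our main lemma says that the matrices which bound the least-squares risk from above also bound the minimax risk from below. Put $\varphi(x)=x/(1+x)$.

**Lemma 2** *Take finitely many points $\theta_j\in K$, noise levels $\tau_j>0$, and weights $p_j>0$ with $\sum p_j\le1$. Let $M_j=M(\theta_j,\tau_j)$. If $p_j\tau_j\ge2\sigma$ for all $j$, then*

$$k(\sigma)\ge\operatorname{tr}\varphi\Big(\sigma^{-1}\sum_jp_j\tau_jM_j^2\Big).$$

**Proof.** Rescale so that $\sigma=1$. Put $h_j(z)=\Pi(\theta_j+\tau_jz)$ and $\rho_j^2=2/(p_j\tau_j)\le1$. Let $\xi=(\xi_j)$ consist of independent $N(0,I)$ vectors. Fix $x_0\in K$, and take as prior the law of

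$$X(\xi)=\sum_jp_j(P_{\rho_j}h_j)(\xi_j)+\Big(1-\sum_jp_j\Big)x_0 .$$

By convexity, $X\in K$.

The Jacobian $J$ of $X$ is a row of independent blocks $a_jD_j(\xi_j)$, where

$$a_j=p_j\tau_j\rho_j,\qquad D_j=P_{\rho_j}\big[D\Pi(\theta_j+\tau_j\,\cdot)\big].$$

Thus $B=EJ$ has blocks $a_jM_j$, and $BB^T=2\sum p_j\tau_jM_j^2$. For a unit vector $v$,

$$E\|(D_j-M_j)v\|^2\le\rho_j^2E\|(D\Pi-M_j)v\|^2\le\rho_j^2E\|(D\Pi-\tfrac12I)v\|^2\le\rho_j^2/4 .$$

By independence, $E(J-B)^T(J-B)$ is block diagonal. Since $a_j^2\rho_j^2/4=1$, we obtain

$$EJ^TJ\preceq B^TB+I. \tag{9}$$

We finish with the van Trees argument (Gill and Levit, 1995). Let $y=X(\xi)+z$, with $z$ independent of $\xi$. The gradient in $\xi$ of the log joint density of $(\xi,y)$ is $S=J^Tz-\xi$. By (9),

$$ESS^T=I+EJ^TJ\preceq2I+B^TB.$$

Let $\tilde\theta(y)$ be any estimate; we may assume that it takes values in $K$. Integrating by parts in $\xi$, with $y$ fixed, gives $E(\tilde\theta-X)S^T=B$. The matrix Cauchy–Schwarz inequality now yields

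$$E\|\tilde\theta-X\|^2\ge\operatorname{tr}B(2I+B^TB)^{-1}B^T=\operatorname{tr}\varphi(BB^T/2).\qquad\square$$

A single term already says a good deal. Let $\nu(\mu)$ be the number of eigenvalues of $M(\theta,\sigma)$ exceeding $\mu\in(0,1)$, and let $0<\delta\le1/2$. Apply Lemma 2 at noise level $\sigma\delta\mu^2$, with $p_1=1$ and $\tau_1=\sigma$. It gives $\nu(\mu)\le(1+\delta)k(\sigma\delta\mu^2)$. Since $\operatorname{tr}M=\int_0^1\nu(\mu)\,d\mu$, (8) implies

$$\ell(\sigma)\le(1+\delta)\int_0^1k(\sigma\delta\mu^2)\,d\mu. \tag{10}$$

By Lemma 1, this also holds for $\mathcal F$ whenever $\int_0^1k<\infty$.

For a class of large exponent $\alpha$, (10) bounds the relative excess risk by a multiple of $(\log\alpha)/\alpha$. To remove the logarithm we use many noise levels in one prior.

## 4 Efficiency at the Level of Constants

Put $\psi(x)=\min(1,\sqrt x)$.

**Lemma 3** *For $x\ge0$,*

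$$\psi(x)\le\varphi(2x)+10\,\Sigma(x),\qquad\text{where}\quad\Sigma(x)=\sum_{j\ge1}2^{-j/2}\big[\varphi(2^jx)-\psi(2^{-j}x)\big].$$

**Proof.** We use $\sum_{j\ge i}2^{-j/2}=(2+\sqrt2)2^{-i/2}$. The case $x=0$ is trivial.

For $0<x\le1$, choose $i\ge1$ with $2\le2^ix<4$. Then $\varphi(2^jx)\ge2/3$ for $j\ge i$, while the terms involving $\psi$ sum to $\sqrt x$. So

$$\Sigma(x)\ge\Big(\frac{2+\sqrt2}{3}-1\Big)\sqrt x\ge\frac{\sqrt x}{10}.$$

For $x\ge1$, choose $i$ with $4x\le2^i<8x$. Then $1-\psi(2^{-j}x)\ge1/2$ for $j\ge i$, and $1-\varphi(2^jx)\le2^{-j}/x$ for all $j$. So

$$\Sigma(x)\ge\frac{2+\sqrt2}{2\sqrt{8x}}-\frac1{(2\sqrt2-1)x}\ge\frac1{20x}\ge\frac{1-\varphi(2x)}{10}.\qquad\square$$

**Proof of Theorem 2.** By Proposition 1 and Lemma 1, it suffices to treat $K\subset\mathbb R^q$: the positive and negative series in (3) pass to the limit separately, by monotone convergence. Rescale so that $\sigma=1$.

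Let $\theta_0\in K$ be arbitrary. For $j\ge1$, let $\theta_j$ maximize the least-squares risk at noise level $4^j$. Put $M_j=M(\theta_j,4^j)$ for $j\ge0$. By (8),

$$\operatorname{tr}M_j\ge\ell(4^j)\ge k(4^j),\qquad j\ge1 .$$

Define $A=\sum_{j\ge0}2^jM_j^2$. The series converges because $\|M_j\|\le4^{-j}\operatorname{diam}K$.

Since $2^jM_j^2\preceq A$ and $M_j\preceq I$, comparison of ordered eigenvalues gives $\operatorname{tr}M_j\le\operatorname{tr}\psi(2^{-j}A)$. Hence

$$\operatorname{tr}M_0\le\operatorname{tr}\psi(A),\qquad k(4^j)\le\operatorname{tr}\psi(2^{-j}A)\quad(j\ge1). \tag{11}$$

Next apply Lemma 2 to the partial sums of $A$, with $\tau_i=4^i$ and $p_i=2^{-i-1}$, at noise level $2^{-j-1}$. This is allowed for $j\ge1$, since $p_i\tau_i\ge1/2$. In the limit we obtain

$$\operatorname{tr}\varphi(2^jA)\le k(2^{-j-1})\quad(j\ge1). \tag{12}$$

Now sum Lemma 3 over the eigenvalues of $A$, and insert (11) and (12):

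$$\operatorname{tr}M_0\le k(1/4)+10\sum_{j\ge1}2^{-j/2}\big[k(2^{-j-1})-k(4^j)\big].$$

The terms of this series are nonnegative, and $k(1/4)-k(1)$ is at most $\sqrt2$ times the first one. As $10+\sqrt2<12$, (8) gives (3). $\square$

**Proof of Theorem 1(a).** We use Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). It says that for each $\eta>0$ and all small $\sigma$, $k(\lambda\sigma)/k(\sigma)\le2\lambda^{-\gamma-\eta}$ for all $\lambda\le1$. In particular, $\int_0^1k<\infty$.

If $\gamma\le1/4$, divide (3) by $k(\sigma)$. Dominated convergence gives

$$\limsup\frac{\ell}{k}\le1+12\sum_{j\ge1}2^{-j/2}\big(2^{(j+1)\gamma}-4^{-j\gamma}\big)\le1+C\gamma, \tag{13}$$

since the difference in parentheses is at most $\gamma(3j+1)2^{(j+1)/4}$.

If $1/4<\gamma<1$, then (6) gives in the same way $\limsup\ell/k\le C/(1-\gamma)\le4C\gamma/(1-\gamma)$. Finally, $\gamma/(1-\gamma)=2/(2\alpha-1)$. $\square$

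**Proof of Corollary 1.** Let $I(\lambda)=\int_0^{\sigma_0}k(\lambda\sigma)\sigma^{\gamma-1}d\sigma$. A change of variables gives $I(\lambda)\le\lambda^{-\gamma}I(1)$ for $\lambda\le1$, and the reverse inequality for $\lambda\ge1$. So integrating (3) or (6) produces the same constants as in the preceding proof. This is (4).

Under Donoho's hypothesis, $k=O(\sigma^{-\gamma})$. Thus (4) applies with any $\beta\in(\gamma,1)$ in place of $\gamma$, and with $\sigma_0$ arbitrarily small. It follows that $\liminf\ell/k\le1+C\beta/(1-\beta)$. Let $\beta\downarrow\gamma$.

In dimension $n$, the function $k$ is monotone with values in $[0,n]$. Hence $\int_0^\infty[k(a\sigma)-k(b\sigma)]\,d\sigma/\sigma\le n\log(b/a)$ for $a<b$. Integrating (3) proves the last assertion. $\square$

## 5 Degrees of Freedom and Gel'fand n-widths

In this section $\mathcal F$ is centrosymmetric. Donoho's argument passes from widths to entropy by the theorem of Carl (1981), and then to risk by chaining. Each step loses a constant. We apply a volume comparison of Carl's type directly to the eigenspaces of $M$.

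**Proposition 2** *For $0<\delta\le1/16$,*

$$(1-8\delta)\,k(\sigma)\le4\delta^{-2}+\int_0^1n(\sigma\delta^6\mu^2)\,d\mu. \tag{14}$$

*If $\int_0^1k<\infty$, the same holds with $\ell$ in place of $k$.*

**Proof.** Widths do not increase on passing to a subset. So by Lemma 1 and (8), it suffices to prove the bound for $D=\operatorname{tr}M$, where $M=M(\theta,1)$ and $K\subset\mathbb R^q$ is centrosymmetric.

Fix $\mu\in(0,1)$. Write $\nu=\nu(\mu)$ and $n=n(\delta^6\mu^2)$. We claim that

$$\nu\le\max\big\{\delta D,\ 4\delta^{-2},\ n/(1-7\delta)\big\}. \tag{15}$$

Bounding the maximum by the sum and integrating over $\mu$ then gives (14). To prove (15), we may assume $\nu\ge\max(\delta D,4\delta^{-2},n)$.

*A set of large volume.* Let $V$ be the span of the eigenvectors of $M$ with eigenvalues exceeding $\mu$, and let $B_V$ be its unit ball. Let $U$ be the orthogonal projection onto $V$ followed by $(M|_V)^{-1}$, so that $\|U\|\le1/\mu$. Put $\rho=\delta^3\mu$, $h(z)=\Pi(\theta+z)$, and

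$$x(\xi)=\rho^{-1}\big[(P_\rho h)(\xi)-Eh\big]\in(2/\rho)K,\qquad\xi\sim N(0,I).$$

The linear Hermite component of $h$ is $Mz$, and its total variance is at most $D$ by (8). Hence $E\|x(\xi)-M\xi\|^2\le\rho^2D$. The vector $\zeta=UM\xi$ is standard Gaussian in $V$, and

$$E\|Ux(\xi)-\zeta\|^2\le\delta^6D\le\delta^5\nu .$$

By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $\|Ux(\xi)-\zeta\|\le\delta^2\sqrt\nu$ and $\|\zeta\|\le(1+\delta)\sqrt\nu$. Define

$$K'=\{x\in(2/\rho)K:\|Ux\|\le(1+2\delta)\sqrt\nu\},\qquad\Omega=UK'+\delta^2\sqrt\nu\,B_V .$$

Then $\Omega$ has Gaussian measure at least $1/2$. By Chebyshev's inequality, $(1-\delta)\sqrt\nu B_V$ has Gaussian measure at most $1/2$. Centered balls maximize Gaussian measure for given volume, so

$$\operatorname{vol}\Omega\ge(1-\delta)^\nu\operatorname{vol}(\sqrt\nu B_V). \tag{16}$$

*A covering from the widths.* Choose a linear map $L:\mathbb R^q\to\mathbb R^n$ such that $K\cap\ker L$ has radius at most $2\delta^6\mu^2\sqrt n$. For $x\in K'\cap\ker L$, we then have

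$$\|Ux\|\le4\delta^3\sqrt n\le\delta^2\sqrt\nu/4 .$$

Let $Q=LK'$. Draw $w$ uniformly from $(1+\delta)Q$, and let $x_w$ be the point of least norm in $(1+\delta)K'$ with $Lx_w=w$.

Fix $\omega=Ux+e\in\Omega$, with $x\in K'$ and $\|e\|\le\delta^2\sqrt\nu$. Since $Lx+\delta Q\subset(1+\delta)Q$, the event $w\in Lx+\delta Q$ has probability at least $(\delta/(1+\delta))^n$. On this event there is $x'\in K'$ with

$$x_w-x-\delta x'\in(2+2\delta)K'\cap\ker L,$$

and therefore

$$\|\omega-Ux_w\|\le\delta(1+2\delta)\sqrt\nu+2\delta^2\sqrt\nu=\delta(1+4\delta)\sqrt\nu .$$

Integrate this probability bound over $\omega\in\Omega$ and use (16):

$$(1-\delta)^\nu\Big(\frac{\delta}{1+\delta}\Big)^n\le\delta^\nu(1+4\delta)^\nu .$$

Taking logarithms, $(\nu-n)\log(1/\delta)\le7\delta\nu$. As $\log(1/\delta)\ge1$, this proves (15). $\square$

For the opposite direction we use the inequality of Gordon (1988). If $\mathcal T$ lies on the sphere of radius $r$, and $Z_1,\dots,Z_n$ are independent copies of $Z$, it gives

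$$E\inf_{g\in\mathcal T}\Big(\sum_{i\le n}Z_i(g)^2\Big)^{1/2}\ge r\sqrt{n-1}-E\sup_{\mathcal T}Z. \tag{17}$$

**Lemma 4** *If $\int_0^1k<\infty$, then $n(\sigma)\le3+\int_0^1\ell(t\sigma)\,dt$.*

**Proof.** Call the integral $\Lambda$; we may assume it finite. Let $\hat f_\tau$ be the estimate at noise level $\tau$ when $f=0$. The maximum over $\mathcal F$ of $Z(g)-\|g\|^2/(2\tau)$ has derivative $\|\hat f_\tau\|^2/(2\tau^2)$ in $\tau$, and it tends to $0$ as $\tau\to0$. (This identity is also used by Pathak and Zhivotovskiy, 2026.) Consequently

$$E\max_{\mathcal F}\{Z(g)-\|g\|^2/(2\sigma)\}\le\sigma\Lambda/2 .$$

Let $n=\lfloor\Lambda\rfloor+3$ and $\mathcal T=\{g\in\mathcal F:\|g\|=\sigma\sqrt n\}$. If $\mathcal T$ is empty, then $d^n\le\sigma\sqrt n$ trivially. Otherwise $E\sup_{\mathcal T}Z\le\sigma(\Lambda+n)/2<\sigma(n-1)$.

By (17), some realization of $(Z_1,\dots,Z_n)$ is bounded away from zero on $\mathcal T$. The orthonormal expansions of the $Z_i$ converge uniformly on $\mathcal F$ almost surely, by martingale convergence in $C(\mathcal F)$. Truncating them gives $n$ bounded functionals whose common kernel misses $\mathcal T$. By convexity, $d^n\le\sigma\sqrt n$. $\square$

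**Proof of Theorem 3.** Here $\gamma\le1/20$. Potter's bound for $n(\cdot)$ justifies the limits taken under integrals below. By (14), $\int_0^1k<\infty$, and so for $0<\delta\le1/16$,

$$\limsup\frac{\ell(\sigma)}{n(\sigma)}\le\frac{\delta^{-6\gamma}}{(1-8\delta)(1-2\gamma)}. \tag{18}$$

Taking $\delta=1/16$ shows that $k(\sigma)\le6n(\sigma)$ for small $\sigma$.

Lemma 4 and (10) give

$$n(\sigma)-3\le(1+\delta)\int_0^1\!\!\int_0^1k(\sigma\delta t\mu^2)\,dt\,d\mu .$$

Where $t,\mu\ge\delta$, the integrand is at most $k(\sigma\delta^4)$. Elsewhere we bound it by $6n(\sigma\delta t\mu^2)$, and use

$$\iint_{\min(t,\mu)<\delta}(\delta t\mu^2)^{-\gamma}\,dt\,d\mu\le3\delta^{1-3\gamma}.$$

This yields $\liminf k(\sigma\delta^4)/n(\sigma)\ge1-\delta-18\delta^{1-3\gamma}$. Since $n(\sigma\delta^4)\sim\delta^{-4\gamma}n(\sigma)$,

$$\liminf\frac{k(\sigma)}{n(\sigma)}\ge\delta^{4\gamma}-19\delta. \tag{19}$$

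Finally, the definitions give

$$n(\sigma)-1\le R_G(\sigma)/\sigma^2\le(1+\delta^2)\,n(\delta\sigma). \tag{20}$$

In (18)–(20), take $\delta=\gamma$ if $\gamma>0$, and let $\delta\to0$ if $\gamma=0$. $\square$

The order $(\log\alpha)/\alpha$ in Theorem 3 cannot be reduced. For the ellipsoid $\sum i^{2\alpha}\theta_i^2\le1$, we have $n(\sigma)\sim\sigma^{-\gamma}$, and the theorem of Pinsker (1980) gives

$$\lim\frac{k(\sigma)}{n(\sigma)}=(2\alpha+1)^{\frac1{2\alpha+1}}\Big(\frac\alpha{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}=1+\frac{\log\alpha}{2\alpha}+O(1/\alpha).$$

## 6 Application: Classes Where Linear Methods Fail

For an integer $m\ge1$ and $1\le p\le\infty$, let $W_0^{m,p}$ be the $L_2$ closure of $\{f\in C_c^\infty(0,1):\|f^{(m)}\|_p\le1\}$. Its minimax risk has order $\sigma^{4m/(2m+1)}$, and for $p<2$ linear methods miss this rate (Nemirovskii, Polyak and Tsybakov, 1985; Donoho, 1990, Section 5). We can compare least squares with the exact minimax risk without computing either.

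**Corollary 2** *Over $W_0^{m,p}$, for all $m$ and $p$, $\ \limsup_{\sigma\to0}R^*_{LS}/R^*_N\le1+C/m$.*

**Proof.** We check that the class has exponent $m$, by a renormalization in the manner of Donoho and Low (1992). Let $\kappa(T)$ be the minimax risk at unit noise over the closure of

$$\{g\in C_c^\infty(0,T):\|g^{(m)}\|_p\le T^{1/p}\}.$$

With $T=\sigma^{-2/(2m+1)}$, the substitution $g(x)=\sigma^{-1}T^{-1/2}f(x/T)$ shows that $k(\sigma)=\kappa(T)$.

Concatenation places the product of the classes for $S$ and $T$ inside the class for $S+T$. Minimax risks add over products, as one sees from product priors. So $\kappa$ is superadditive. It is also positive and $O(T)$. By Fekete's lemma, $\kappa(T)/T$ has a finite positive limit, and Theorem 1(a) applies. $\square$

There are also classes on which least squares is asymptotically minimax while orthogonal series estimates miss the rate. In an orthonormal basis, take

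$$\mathcal F=\Big\{\theta:\sum_i|\theta_i|/a_i\le1\Big\},\qquad a_i=\exp\{-(\log i)^{3/2}\}.$$

This class contains an $(n+1)$-dimensional ball of radius $a_{n+1}/\sqrt{n+1}$, which bounds $d^n$ from below. For an upper bound, measure the first $n$ coordinates and apply (17) to the remaining ones. Since $E\sup_{j>n}a_j|z_j|\le Ca_n\sqrt{\log n}$ for $n\ge 2$, we get

$$d^{n+i}\le Ca_n\sqrt{(\log n)/i}.$$

For fixed $\lambda>1$, $\log(a_n/a_{\lceil\lambda n\rceil})\sim\frac32\log\lambda\sqrt{\log n}$. The two bounds therefore show that $d^n$ is rapidly decreasing, so (5) holds. They also give $d^n=a_nn^{-1/2+o(1)}$, and hence $a_{n(\sigma)}=\sigma\,n(\sigma)^{1+o(1)}$.

On the other hand, $\mathcal F$ contains $2n$ orthogonal vectors of length $a_{2n}$, so $d_n\ge a_{2n}/\sqrt2$. For any fixed $A$, it follows that $d_n^2\ge\sigma^2n(\sigma)^{2-o(1)}$ for all $n\le A\,n(\sigma)$. Thus

$$R^*_{LS}/R^*_N\to1,\qquad R^*_{OS}/R^*_N\to\infty .$$

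## 7 Sharpness of the Efficiency Bound

We now prove Theorem 1(b). The example is a hyperrectangle with spikes attached at all scales. Pyramids are a known source of bias for least squares (Prasadan and Neykov, 2024).

Fix $0<\gamma<1$, and split an orthonormal basis into two infinite families. In the corresponding coordinates, put

$$\mathcal R=\{x:|x_i|\le i^{-1/\gamma}\},\qquad\mathcal S=\Big\{y:\sum_j|y_j|e^{\sqrt j}\le1\Big\},$$

$$\mathcal F=\bigcup_{0\le t\le1}\big(t\mathcal R\times(1-t)\mathcal S\big).$$

This class is compact, convex and centrosymmetric. Coordinate functionals show that $d^n=O(n^{-\alpha})$. Write $s=1/\sigma$ and $\tau_i=s\,i^{-1/\gamma}$, and work with $s\mathcal F$ at unit noise.

*The minimax risk.* Let $r(\tau)$ be the minimax risk for a normal mean in $[-\tau,\tau]$. It is nondecreasing, with $0<r(\tau)\le\tau^2/(1+\tau^2)$. We have $\mathcal R\times\{0\}\subset\mathcal F\subset\mathcal R\times\mathcal S$, and the minimax risk of $s\mathcal S$ is $O(\log^2s)$. So

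$$k(\sigma)\sim\sum_ir(\tau_i)\sim s^\gamma\int_0^\infty r(u^{-1/\gamma})\,du\le s^\gamma\,\frac{\pi\gamma/2}{\sin(\pi\gamma/2)}. \tag{21}$$

In particular, $\mathcal F$ has exponent $\alpha$.

*The least-squares risk.* For a standard normal scalar $z$, put $e_\gamma=E|z|^{-\gamma}$, so that $E|z|^{2-\gamma}=(1-\gamma)e_\gamma$. Let $z_i$ be the noise in the coordinates of $\mathcal R$, and define

$$H(t)=\sum_i\max_{|x|\le t\tau_i}(z_ix-x^2/2).$$

Direct integration gives

$$\int_0^\infty\max_{|x|\le u^{-1/\gamma}}(zx-x^2/2)\,du=\frac{|z|^{2-\gamma}}{(1-\gamma)(2-\gamma)},\qquad\int_0^\infty\min(z^2,u^{-2/\gamma})\,du=\frac{2|z|^{2-\gamma}}{2-\gamma}.$$

The corresponding sums have variance $O(s^\gamma)$. Therefore, in probability,

$$s^{-\gamma}H(t)\to\frac{e_\gamma t^\gamma}{2-\gamma},\qquad s^{-\gamma}\sum_i\min(z_i^2,\tau_i^2)\to\frac{2(1-\gamma)e_\gamma}{2-\gamma}. \tag{22}$$

The first convergence is uniform on $[0,1]$, because $H$ is monotone.

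Take the true parameter $\theta$ to be a vertex of $s\mathcal S$ whose length $b$ satisfies

$$b^2\sim\frac{\gamma e_\gamma}{2-\gamma}\,s^\gamma.$$

This is possible because the ratio of successive vertex lengths tends to one. The distance from $\theta$ to $(1-t)s\mathcal S$ is $tb$. Splitting the coordinates at $j=(2\log s)^2$ shows that

$$|Z(y-\theta)|\le O_P(\log s)\,(1+\|y-\theta\|)\quad\text{uniformly over }y\in s\mathcal S .$$

So, uniformly in $t$, the maximum of $\Psi$ over $ts\mathcal R\times(1-t)s\mathcal S$ is

$$H(t)-\frac{t^2b^2}2+o_P(s^\gamma)=\frac{e_\gamma s^\gamma}{2-\gamma}\Big(t^\gamma-\frac{\gamma t^2}2\Big)+o_P(s^\gamma).$$

The limiting function has its unique maximum on $[0,1]$ at $t=1$. Hence any maximizer $\hat t$ tends to $1$ in probability.

The $\mathcal R$-coordinates of the estimate are the $z_i$ clipped at $\pm\hat t\tau_i$. The squared error is therefore at least $\hat t^{\,2}\big(b^2+\sum_i\min(z_i^2,\tau_i^2)\big)$. By (22) and Fatou's lemma, $\liminf s^{-\gamma}\ell(\sigma)\ge e_\gamma$. With (21), this gives

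$$\liminf_{\sigma\to0}\frac{R^*_{LS}}{R^*_N}\ge E|z|^{-\gamma}\cdot\frac{\sin(\pi\gamma/2)}{\pi\gamma/2}. \tag{23}$$

It remains to bound the right side from below. Jensen's inequality gives $\log e_\gamma\ge-\gamma E\log|z|\ge0.63\gamma$. The logarithm of the second factor is concave in $\gamma$, so it is at least $-\gamma\log(\pi/2)\ge-0.46\gamma$. Thus the right side of (23) is at least $1+0.17\gamma$. Restricting the expectation to $|z|\le1$ shows that it is also at least $0.3/(1-\gamma)$. Together these give $1+c\gamma/(1-\gamma)$, as required. $\square$

## 8 Discussion

### 8.1 Numerical constants

We have not optimized the constant in (2). For moderate $\alpha$, the bound (10) is numerically better. With $\delta=\gamma/(1-\gamma)$ and $0<\gamma\le1/3$, it gives

$$\limsup_{\sigma\to0}\frac{R^*_{LS}}{R^*_N}\le\frac1{\gamma^\gamma(1-\gamma)^{1-\gamma}(1-2\gamma)}.$$

This is below $1.7$ for every convex class of exponent $10$, and below $1.15$ for exponent $50$.

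### 8.2 Sampled data

Suppose we observe $f$ at fixed design points with Gaussian errors, and measure loss at those points. If the vectors of sampled values form a compact convex set, this is exactly the model of Section 3. So (3) and (4) hold for every such design, with no appeal to white noise approximation.

### 8.3 Remaining questions

Theorem 1 identifies the order of the largest possible excess risk at each exponent, but not its exact value. It also leaves open whether a particular class of finite exponent $\alpha>1/2$ can have $R^*_{LS}\sim R^*_N$. Finally, the logarithm in Theorem 3 is needed in the comparison with $\sigma^2n(\sigma)$, but we do not know whether it is needed between $R^*_N$ and $R_G$.
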